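# STRICT LOWER SUBDIFFERENTIABILITY WITHOUT LIPSCHITZ CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a lower semicontinuous quasiconvex function on $\mathbb R^n$, $n\ge2$, with bounded sublevel sets. At a point which is extreme in its own sublevel set, Xu, Rubinov and Glover identified the strict lower subdifferential of $f$, assumed nonempty, with a convex subdifferential. We prove that nonemptiness is automatic at almost every nonstationary point of this kind, and that both sets are then an explicit ray. More generally, we characterize nonemptiness at almost every nonstationary point. If $f$ is finite, continuous and in $W^{1,n}_{\rm loc}$, extremality can be dropped as well. The exponent $n$ is sharp, and nonstationarity cannot be omitted. As an application, we obtain a necessary and sufficient optimality condition at the nonstationary points of a strictly quasiconvex, possibly discontinuous, objective, for almost every translate of a closed convex feasible set.

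## 1. Introduction

This paper is concerned with the existence of strict lower subgradients of quasiconvex functions. These objects go back to Plastria [13] and Gutiérrez [5]. Unlike a normal to a sublevel set, a lower subgradient bounds the amount by which the function can decrease. This makes it useful in cutting plane methods, but it also means that there may be none.

Xu, Rubinov and Glover [16, Theorem 3.1] proved that, if $y$ is an extreme point of $\{f\le f(y)\}$ and $f_y$ is the restriction of $f$ to this set, then
$$\partial_s^-f(y)=\partial(\operatorname{co}f_y)(y).\tag{1}$$
They work under the standing assumption that the left side is nonempty. That assumption can fail at individual extreme points, despite the last assertion of [16, Proposition 2.1]: the function $(\|x\|-1)^{1/3}$ has no lower subgradient on the unit sphere.

The existence theorems known to us require Lipschitz-type conditions (see [9, 13] and [16, Proposition 2.6]) or special structure [10, 12]. The optimality condition in [16, Theorem 4.1] likewise requires a locally Lipschitz objective. Linh and Penot [8] obtain such conditions by assuming that the lower subgradients generate the normal cone to the sublevel set. More recent work, such as [6, 15], uses other subdifferentials.

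We show that (1) holds with both sides nonempty at almost every nonstationary point which is extreme in its sublevel set. Here $f$ is only assumed to be lower semicontinuous and quasiconvex with bounded sublevel sets. The result follows from a necessary and sufficient condition, valid at almost every nonstationary point, which involves only one face of the sublevel set. For finite continuous functions in $W^{1,n}_{\rm loc}$ we remove extremality too.

The closest earlier almost everywhere result is Crouzeix's theorem on the differentiability of quasiconvex functions [2, 3]. Differentiability at $y$ gives an error which is small compared with the distance to $y$. A lower subgradient requires control in terms of the distance to the tangent hyperplane, which can be far smaller. We obtain this control from a volume estimate for contractions. The idea of that estimate comes from McCann's displacement interpolation [11], and related estimates on the faces of a convex function were used by Caravenna and Daneri [1].

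Section 2 collects elementary properties, and Section 3 contains the main theorem. Optimality conditions are derived in Section 4. In Section 5 we show that the hypotheses are sharp.

## 2. Strict lower subgradients - basic properties

Throughout, $n\ge2$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and quasiconvex. We write $[x,y]$ for the inner product, $|E|$ for Lebesgue measure and $N(y,C)$ for the normal cone. For $y\in\operatorname{dom}f$ put $S_f(y)=\{f\le f(y)\}$ and $T_f(y)=\{f<f(y)\}$. The *strict lower subdifferential* is
$$\partial_s^-f(y)=\{v:(\forall x\in S_f(y))\ [v,x-y]\le f(x)-f(y)\}.$$
The *lower subdifferential* $\partial^-f(y)$ is defined with $T_f(y)$ in place of $S_f(y)$. Let $f_y$ equal $f$ on $S_f(y)$ and $+\infty$ elsewhere, and let $\operatorname{co}f_y$ be its greatest convex minorant.

The identity (1) itself has the following elementary extension.

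**PROPOSITION 2.1.** *If $f$ is constant on the smallest face of $S_f(y)$ containing $y$, then (1) holds. Otherwise $\partial_s^-f(y)=\emptyset$.*

PROOF. This face consists of the points which occur with positive weight in some representation of $y$ as a convex combination of points of $S_f(y)$. Since $f\le f(y)$ on $S_f(y)$, constancy on the face is equivalent to $(\operatorname{co}f_y)(y)=f(y)$. Now $v\in\partial_s^-f(y)$ means that $f(y)+[v,\cdot-y]$ minorizes $f_y$, or equivalently $\operatorname{co}f_y$. This happens exactly when $(\operatorname{co}f_y)(y)=f(y)$ and $v\in\partial(\operatorname{co}f_y)(y)$. ∎

The *slope* of $f$ at $x\in\operatorname{dom}f$ is
$$\operatorname{sl}f(x)=\limsup_{x'\to x}\frac{\max\{f(x)-f(x'),0\}}{\|x-x'\|}.$$
We call $x$ *nonstationary* if $\operatorname{sl}f(x)>0$. We call $y\in\operatorname{int}\operatorname{dom}f$ *regular* if $f$ is Fréchet differentiable at $y$ and $\nabla f(y)\ne0$.

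Crouzeix's theorem [2, 3] states that a finite quasiconvex function on an open convex set is Fréchet differentiable almost everywhere. Since the boundary of $\operatorname{dom}f$ is null, almost every nonstationary point is regular. For regular $y$ put
$$F(y)=\{x\in S_f(y):[\nabla f(y),x-y]=0\},\qquad
\lambda_f(y)=\sup_{x\in T_f(y)}\frac{f(y)-f(x)}{[\nabla f(y),y-x]},$$
where a quotient with zero denominator is $+\infty$.

**PROPOSITION 2.2.** *Let $y$ be regular. Then:*

(a) *$N(y,S_f(y))=\{\lambda\nabla f(y):\lambda\ge0\}$;*

(b) *$\lambda_f(y)\ge1$ and $\partial^-f(y)=\partial_s^-f(y)=\{\lambda\nabla f(y):\lambda_f(y)\le\lambda<\infty\}$;*

(c) *if $\lambda_f(y)<\infty$, then $f$ is constant and $\operatorname{sl}f$ is bounded on $F(y)$.*

PROOF. Differentiation along segments gives $[\nabla f(y),x-y]\le0$ on $S_f(y)$. If $[\nabla f(y),d]<0$, then $y+td\in T_f(y)$ for small $t>0$. Hence any $v$ with $[v,x-y]\le0$ on $T_f(y)$ is a nonnegative multiple of $\nabla f(y)$. This gives (a) and the formula in (b). Taking $x=y-t\nabla f(y)$ with $t\downarrow0$ gives $\lambda_f(y)\ge1$.

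If $v\in\partial_s^-f(y)$ and $x\in F(y)$, then $0=[v,x-y]\le f(x)-f(y)\le0$. So $f(x)=f(y)$ and $v\in\partial_s^-f(x)$, whence $\operatorname{sl}f(x)\le\|v\|$. ∎

## 3. The strict lower subdifferential at almost every nonstationary point

**THEOREM 3.1.** *Let $f$ have bounded sublevel sets. At almost every nonstationary point $y$ the following are equivalent:*

(i) *$\partial_s^-f(y)\neq\emptyset$;*

(ii) *$\lambda_f(y)<\infty$ and*
$$\partial_s^-f(y)=\partial^-f(y)=\partial(\operatorname{co}f_y)(y)=\{\lambda\nabla f(y):\lambda\ge\lambda_f(y)\};$$

(iii) *$f$ is constant and $\operatorname{sl}f$ is bounded on $F(y)$.*

*Moreover, these conditions hold*

(a) *at almost every nonstationary $y$ which is an extreme point of $S_f(y)$;*

(b) *at almost every nonstationary $y$, if $f$ is finite, continuous and in $W^{1,n}_{\rm loc}(\mathbb R^n)$.*

The local version needs no hypothesis beyond those of Section 2.

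**THEOREM 3.2.** *Almost every nonstationary point $y$ is regular and has the following property. For every $\lambda>1$ there is $\rho>0$ such that*
$$\lambda[\nabla f(y),x-y]\le f(x)-f(y)\quad\text{for all }x\in S_f(y)\text{ with }\|x-y\|\le\rho.\tag{2}$$

The proofs rest on three lemmas. Put $m=n-1$. We use the superadditivity of the Monge–Ampère measure [4, Chapter 2]: for finite convex functions $\Phi,\Psi$ on $\mathbb R^m$ and a Borel set $P$,
$$|\partial(\Phi+\Psi)(P)|\ge|\partial\Phi(P)|+|\partial\Psi(P)|.\tag{3}$$

**LEMMA 3.1.** *Let $G$ and $H$ be proper lower semicontinuous functions on $\mathbb R^m$, with $G$ convex and $\operatorname{dom}H$ bounded. Let $Y\subset\operatorname{int}\operatorname{dom}G$ be a compact set of differentiability points of $G$, and let $0<\tau<1$. Then*
$$Z=\{(1-\tau)\xi+\tau\xi':\ \xi\in Y,\ \xi'\text{ minimizes }H-[\nabla G(\xi),\cdot]\}$$
*is compact and $|Z|\ge(1-\tau)^m|Y|$.*

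PROOF. The set of pairs $(p,\xi')$ such that $\xi'$ minimizes $H-[p,\cdot]$ is closed, these minimizers lie in a bounded set, and $\nabla G$ is continuous on $Y$. So $Z$ is compact.

For $\varepsilon>0$ put $G_\varepsilon=G+\frac\varepsilon2\|\cdot\|^2$. Its conjugate $G_\varepsilon^*$ is finite and has a Lipschitz gradient, which maps the compact set $\nabla G_\varepsilon(Y)$ onto $Y$. The conjugate $H^*$ is finite and convex.

Let $P$ be the Borel set of points of $\nabla G_\varepsilon(Y)$ at which $H^*$ is differentiable. Lipschitz maps preserve null sets, so $|\nabla G_\varepsilon^*(P)|=|Y|$. By (3), the set
$$Z_\varepsilon=\{(1-\tau)\nabla G_\varepsilon^*(p)+\tau\nabla H^*(p):p\in P\}$$
has measure at least $(1-\tau)^m|Y|$.

For $p\in P$, the point $\nabla H^*(p)$ minimizes $H-[p,\cdot]$, because a minimizer exists and belongs to $\partial H^*(p)$. Thus every point of $Z_\varepsilon$ has the form $(1-\tau)\xi+\tau\xi'$, where $\xi\in Y$ and $\xi'$ minimizes $H-[\nabla G(\xi)+\varepsilon\xi,\cdot]$. By the closedness noted above, any open neighborhood of $Z$ contains $Z_\varepsilon$ for small $\varepsilon$. The estimate follows. ∎

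For the next two lemmas let $f$ have bounded sublevel sets. Write points as $(\xi,\eta)\in\mathbb R^m\times\mathbb R$ and put
$$\psi_r(\xi)=\min\{\eta:f(\xi,\eta)\le r\},\qquad\min\emptyset=+\infty.$$
The function $\psi_r$ is convex, with compact domain $D_r$. Also $\psi_r(\xi)$ is nonincreasing in $r$ and jointly lower semicontinuous in $(r,\xi)$. For $\xi\in D_r$ define the speed
$$w_r(\xi)=\liminf_{t\downarrow0}\frac{\psi_{r-t}(\xi)-\psi_r(\xi)}t .$$

Let $R^-$ be the set of regular points at which $\partial f/\partial\eta<0$. Take $y=(\xi,\eta)\in R^-$, and put $r=f(y)$ and $\gamma=|\partial f(y)/\partial\eta|$. By Proposition 2.2(a), $S_f(y)$ has exactly one supporting hyperplane at $y$. This hyperplane is not vertical, and $S_f(y)$ lies above it. Hence $\psi_r(\xi)=\eta$, $\xi\in\operatorname{int}D_r$, and $\psi_r$ is differentiable at $\xi$.

Let $\ell_\xi$ be the affine function tangent to $\psi_r$ at $\xi$. Then
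$$[\nabla f(y),y-x]=\gamma\,(\eta'-\ell_\xi(\xi'))\quad\text{for all }x=(\xi',\eta').\tag{4}$$
Since $f(\xi,\eta+h)=r-\gamma h+o(h)$, we also have
$$w_r(\xi)=\lim_{t\downarrow0}\frac{\psi_{r-t}(\xi)-\psi_r(\xi)}t=\frac1\gamma.\tag{5}$$

An *$r$-slice* of a set $E\subseteq R^-$ is a compact set $Y\subset\mathbb R^m$ with $|Y|>0$ such that, for every $\xi\in Y$, the point $(\xi,\psi_r(\xi))$ lies in $E\cap\{f=r\}$.

**LEMMA 3.2.** *If $E\subseteq R^-$ is measurable and $|E|>0$, then $E$ has an $r$-slice for all $r$ in a set of positive measure.*

PROOF. We may take $E$ compact. As $f$ is continuous on $E$, the set $\hat E=\{(\xi,f(\xi,\eta)):(\xi,\eta)\in E\}$ is compact.

A function of one variable with a nonzero derivative at each point of a set is bi-Lipschitz on each of countably many pieces of that set. So whenever the section of $E$ over $\xi$ has positive length, the same is true for $\hat E$. By Fubini's theorem $|\hat E|>0$, and $\{\xi:(\xi,r)\in\hat E\}$ is an $r$-slice for a set of $r$ of positive measure. ∎

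The last lemma converts a failure of the subgradient inequality into a large set of points of low speed.

**LEMMA 3.3.** *Let $Y$ be an $r$-slice of $R^-$, let $Q\subset\mathbb R^m$ be compact, and let $\beta,c,t_0>0$. Suppose that every $\xi\in Y$ satisfies*
$$\psi_{r-t}(\xi)\le\psi_r(\xi)+\beta t\qquad(0\le t\le t_0),\tag{6}$$
$$(\forall\delta>0)\ (\exists t\in(0,\delta],\ \xi'\in Q)\qquad\psi_{r-t}(\xi')<\ell_\xi(\xi')+ct.\tag{7}$$
*Let $0<\tau<1$ and $b=(1-\tau)\beta+\tau c$. Then there is a Borel set $W\subseteq D_r$ with $|W|\ge(1-\tau)^m|Y|$ such that each $z\in W$ satisfies $w_r(z)\le b$ and has the form*
$$z=(1-\tau)\xi+\tau\xi',\qquad\xi\in Y,\quad\xi'\in Q,\quad\psi_r(\xi')=\ell_\xi(\xi').\tag{8}$$

PROOF. For $0<\delta\le t_0$ define
$$H_\delta(\xi')=\min_{0\le t\le\delta}\{\psi_{r-t}(\xi')-ct\}\quad(\xi'\in Q),$$
and put $H_\delta=+\infty$ off $Q$. This function is proper and lower semicontinuous. Let $Z^\delta$ be the set given by Lemma 3.1 for $G=\psi_r$ and $H=H_\delta$.

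Let $z=(1-\tau)\xi+\tau\xi'\in Z^\delta$, where $\xi'$ minimizes $H_\delta-\ell_\xi$. The minimum is negative by (7). So there is $t\le\delta$ with
$$\psi_r(\xi')\le\psi_{r-t}(\xi')<\ell_\xi(\xi')+ct,\tag{9}$$
and $t>0$ because $\psi_r\ge\ell_\xi$. By (6), (9) and the convexity of $\psi_{r-t}$,
$$\psi_{r-t}(z)\le\ell_\xi(z)+bt\le\psi_r(z)+bt.\tag{10}$$

Let $W$ consist of the points lying in $Z^{1/k}$ for infinitely many $k$. All these sets lie in the bounded set $D_r$, so $|W|\ge(1-\tau)^m|Y|$. By (10), $w_r\le b$ on $W$.

Finally, for $z\in W$ take a convergent subsequence of the corresponding pairs $(\xi,\xi')$. Since $\psi_r$ is lower semicontinuous and $\ell_\xi$ depends continuously on $\xi\in Y$, passing to the limit in (9) gives (8). ∎

Two remarks will be used repeatedly.

First, if $w_r<\beta$ on a slice, then (6) holds on a smaller slice. Indeed, the sets on which (6) holds with $t_0=1/k$ are compact, and by (5) they cover the slice.

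Secondly, the exceptional sets below are Lebesgue measurable. They are obtained by countable Boolean operations from projections of Borel sets, since $f$, $\nabla f$ and $\operatorname{sl}f$ are Borel. After permuting and reflecting coordinates, it therefore suffices to show that they contain no subset of $R^-$ of positive measure.

PROOF OF THEOREM 3.2. The statement is local. By adding the indicator functions of closed balls, we may assume that the sublevel sets are bounded.

Suppose that, for some rational $\lambda>1$, inequality (2) fails for every $\rho$ at all points of a set $E\subseteq R^-$ with $|E|>0$. Countably many intervals $(\alpha,\beta)$ with $\frac12(\beta+\beta/\lambda)<\alpha$ cover $(0,\infty)$. So we may assume that $\alpha<1/\gamma<\beta$ on $E$ for one such interval.

Choose an $r$-slice $Y$ of $E$ satisfying (6). By the Lebesgue density theorem we may shrink $Y$ so that, for some closed cube $Q$,
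$$Y\subset\operatorname{int}Q,\qquad(1+2^{-m})|Y|>|Q|.\tag{11}$$

Let $\xi\in Y$ and $y=(\xi,\psi_r(\xi))$. There are points $x=(\xi',\eta')\in S_f(y)$ arbitrarily near $y$ with
$$0\le\lambda[\nabla f(y),y-x]<t:=r-f(x).$$
For $x$ near $y$ we have $\xi'\in Q$, and $t\to0$ as $x\to y$. By (4),
$$\psi_{r-t}(\xi')\le\eta'<\ell_\xi(\xi')+t/(\lambda\gamma).$$
Hence (7) holds with $c=\beta/\lambda$.

Lemma 3.3 with $\tau=\frac12$ gives a set $W\subseteq Q$ with $|W|\ge2^{-m}|Y|$ on which $w_r<\alpha$. By (5), $W$ is disjoint from $Y$. This contradicts (11). ∎

PROOF OF THEOREM 3.1. By Propositions 2.1 and 2.2, at every regular point (i) and (ii) are equivalent and imply (iii).

Let $E_0=\{y\in R^-:\partial_s^-f(y)=\emptyset\}$. We claim that on any $r$-slice of $E_0$, condition (7) holds with $Q=D_r$ and every $c>0$.

Let $\xi$ belong to the slice and put $y=(\xi,\psi_r(\xi))$. As $\lambda_f(y)=\infty$, by (4) there is, for every $\lambda>0$, a point $x=(\xi',\eta')\in T_f(y)$ with
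$$\eta'-\ell_\xi(\xi')<\frac{r-f(x)}{\lambda\gamma}.$$
Given $\delta>0$, put $t=\min\{\delta,r-f(x)\}$. Then $\psi_{r-t}(\xi')\le\eta'$ and $r-f(x)\le t\max\{1,(r-\min f)/\delta\}$. Taking $\lambda$ large proves the claim.

*Proof that* (iii) *implies* (i) *almost everywhere.* If not, there are $L>0$ and a set $E\subseteq E_0$ of positive measure such that $f$ is constant and $\operatorname{sl}f\le L$ on $F(y)$ for all $y\in E$. Take an $r$-slice of $E$ satisfying (6) for some $\beta$. Choose $c$ and $\tau$ with $b<1/L$, and take a point $z$ in the set $W$ of Lemma 3.3.

By (8) and convexity, $\psi_r(z)=\ell_\xi(z)$. So $x=(z,\psi_r(z))$ lies in $F(y)$ for some $y\in E$ with $f(y)=r$, and therefore $f(x)=r$. Along a sequence $t\downarrow0$, the points $x_t=(z,\psi_{r-t}(z))$ satisfy
$$f(x_t)\le r-t,\qquad0<\|x_t-x\|\le(b+o(1))\,t.$$
Hence $\operatorname{sl}f(x)\ge1/b>L$, a contradiction.

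*Proof of* (a). Condition (iii) holds at a regular point with $F(y)=\{y\}$. So it suffices to show that $F(y)=\{y\}$ for almost every $y\in R^-$ which is extreme in $S_f(y)$. For a single convex body such a statement goes back to Larman [7] (see also [1]). We deduce it from Lemma 3.1.

Suppose it fails. There are countably many closed balls in $\mathbb R^m$ with rational center and radius. So we can find one such ball $Q$, and a set $E\subseteq R^-$ of positive measure, with the following property: each $y=(\xi,\eta)\in E$ is extreme in $S_f(y)$, $\xi\notin Q$, and the projection of $F(y)$ meets $Q$.

Take an $r$-slice $Y$ of $E$. Apply Lemma 3.1 with $G=\psi_r$, and with $H$ equal to $\psi_r$ on $Q$ and $+\infty$ elsewhere. For $\xi\in Y$, the minimizers of $H-\ell_\xi$ are the points $\xi'\in Q$ with $\psi_r(\xi')=\ell_\xi(\xi')$, and these differ from $\xi$. So for $z\in Z$ the point $(z,\psi_r(z))$ is not extreme in $\{f\le r\}$. Hence $Z\cap Y=\emptyset$.

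But $Z$ lies within distance $O(\tau)$ of the compact set $Y$. Therefore $|Z|\to0$ as $\tau\downarrow0$, which contradicts $|Z|\ge(1-\tau)^m|Y|$.

*Proof of* (b). For almost every $\xi$, the function $g=f(\xi,\cdot)$ is locally absolutely continuous. It is nonincreasing to the left of a minimizer, and $g(\psi_r(\xi))=r$ for $r>\min g$. The points where $g'$ vanishes or does not exist have a null image under $g$. Thus $w_r(\xi)=1/|g'(\psi_r(\xi))|$ for almost every $r>\min g$.

The substitution $r=g(\eta)$ and Fubini's theorem give, for every $M$,
$$\int_{\min f}^M\int_{D_r}w_r(\xi)^{-m}\,d\xi\,dr\le\int_{\{f\le M\}}\Big|\frac{\partial f}{\partial\eta}\Big|^{n}dx<\infty .$$
So for almost every $r$ the function $w_r^{-m}$ is integrable on $D_r$, and hence
$$|\{\xi\in D_r:w_r(\xi)\le s\}|=o(s^m)\qquad(s\downarrow0).\tag{12}$$

Suppose $|E_0|>0$. By Lemma 3.2, $E_0$ has an $r$-slice $Y$ for which (12) holds, and we may assume (6) for some $\beta$. Lemma 3.3 with $\tau=1-\varepsilon$ and $c=\varepsilon\beta$ gives
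$$|\{w_r\le2\varepsilon\beta\}|\ge\varepsilon^m|Y|\qquad(0<\varepsilon<1).$$
This contradicts (12). ∎

**COROLLARY 3.1.** *Let $f$ have bounded sublevel sets. Suppose that $f$ is as in Theorem 3.1(b), or that $f$ is strictly quasiconvex, that is,*
$$f(\alpha x+(1-\alpha)x')<\max\{f(x),f(x')\}\qquad(x\ne x'\in\operatorname{dom}f,\ 0<\alpha<1).$$
*Then* (ii) *holds at almost every nonstationary point. Moreover, there are $k$-Lipschitz quasiconvex functions $g_k\le f$ such that almost every nonstationary $y$ satisfies $g_k(y)=f(y)$ for all large $k$.*

PROOF. Strict quasiconvexity makes every $y\in\operatorname{dom}f$ extreme in $S_f(y)$, so Theorem 3.1 applies in both cases. Let $g_k$ be the supremum of the functions $f(y)+\min\{0,[v,\cdot-y]\}$ over all $y$ and all $v\in\partial_s^-f(y)$ with $\|v\|\le k$. Each of these is a $k$-Lipschitz quasiconvex minorant of $f$ which is exact at $y$. The family is nonempty, since we may take a minimizer $y$ and $v=0$. ∎

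## 4. Optimality conditions

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. In the spirit of the generic optimality conditions of Spingarn and Rockafellar [14], we study the family of problems
$$(P_a)\qquad\min f(x)\quad\text{subject to }x\in C+a .$$

**ASSUMPTION 4.1.** *Whenever $f$ is finite and constant on the relative interior of a nondegenerate segment, $f$ is finite and Lipschitz near the endpoints of that segment.*

Locally Lipschitz functions satisfy this assumption. Strictly quasiconvex functions satisfy it vacuously, even if they are discontinuous.

**THEOREM 4.1.** *Under Assumption 4.1 there is a null set $\mathcal N\subset\mathbb R^n$ with the following property. Let $x^*\in(C+a)\cap\operatorname{dom}f$, let $T_f(x^*)$ be bounded, and suppose that either*

(a) *$a\notin\mathcal N$ and $x^*$ is nonstationary, or*

(b) *$f$ is Lipschitz near $x^*$, and $x^*$ is not an unconstrained local minimizer of $f$.*

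*Then $x^*$ is optimal for $(P_a)$ if and only if*
$$0\in\partial^-f(x^*)+N(x^*,C+a).\tag{13}$$
*In case* (a), *$\partial^-f$ may be replaced by $\partial_s^-f$.*

For locally Lipschitz $f$, case (b) is essentially [16, Theorem 4.1], and the projection argument below is taken from there. Case (a) is the new one.

PROOF. Write $r=f(x^*)$ and $T=T_f(x^*)$. If $v\in\partial^-f(x^*)$ and $-v\in N(x^*,C+a)$, then $[v,\cdot-x^*]$ is negative on $T$ and nonnegative on $C+a$. So $x^*$ is optimal.

For the converse, define
$$\varphi_k(a)=\inf\{f(x):x\in C+a,\ \|x\|\le k\},\qquad k=1,2,\dots$$
The sublevel sets $\{x:f(x)\le s,\ \|x\|\le k\}-C$ of $\varphi_k$ are closed and convex. Let $\mathcal N$ be the union of the exceptional null sets of Theorem 3.2 for those $\varphi_k$ which are proper.

Let $x^*$ be optimal. We first find $v\ne0$ such that
$$-v\in N(x^*,C+a),\qquad[v,x-x^*]\le0\quad(x\in T).\tag{14}$$
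In case (b), separate $T$ from $C+a$. Since $x^*\in\operatorname{cl}T$, the separating hyperplane passes through $x^*$.

In case (a), take $k>\|x^*\|$ and put $\varphi=\varphi_k$. Then $\varphi(a)=r$, and $\varphi(a+x-x^*)\le f(x)$ for $x$ near $x^*$. So $a$ is nonstationary for $\varphi$, and the conclusion of Theorem 3.2 holds at $a$. With $v=2\nabla\varphi(a)$ we obtain
$$[v,x-x^*]\le\varphi(a+x-x^*)-r\le f(x)-r\quad\text{for }x\in S_f(x^*)\text{ near }x^*.\tag{15}$$
By convexity, $v\in N(x^*,S_f(x^*))$. For $x\in C+a$ we have $\varphi(a+x^*-x)\le r$, so $[v,x^*-x]\le0$ by Proposition 2.2(a). Thus (14) holds.

Let $\Pi=\{x:[v,x-x^*]=0\}$. Call $\bar x\in\Pi$ *good* if, for some $\lambda>0$,
$$\lambda[v,x-x^*]\le f(x)-r\tag{16}$$
for all $x\in T$ near $\bar x$.

Suppose $f$ is $L$-Lipschitz near $\bar x\in\Pi$. Then $f\ge r$ on $\Pi$ near $\bar x$, since otherwise $\Pi$ would meet $\operatorname{int}T$. Comparing $x$ with its orthogonal projection on $\Pi$ shows that $\bar x$ is good, with $\lambda=L/\|v\|$. By this observation or by (15), $x^*$ is good.

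Now let $\bar x\in\Pi\cap\operatorname{cl}T$ with $\bar x\ne x^*$. On the segment from $x^*$ to $\bar x$ we have $f\le r$, with equality near $x^*$ by (16). Let $x'$ be the farthest point of the segment such that $f=r$ strictly between $x^*$ and $x'$. By Assumption 4.1, $f$ is Lipschitz near $x'$, so $f\ge r$ on $\Pi$ near $x'$. This forces $x'=\bar x$, and so $\bar x$ is good.

By compactness, one $\lambda$ serves in (16) for all $x\in T$ in an open neighborhood $U$ of $\Pi\cap\operatorname{cl}T$. On the compact set $\operatorname{cl}T\setminus U$, the function $[v,\cdot-x^*]$ is bounded above by a negative constant and $f$ is bounded below. After increasing $\lambda$, inequality (16) therefore holds on all of $T$. So $\lambda v\in\partial^-f(x^*)$, which proves (13). In case (a), $v\in N(x^*,S_f(x^*))$ gives $\lambda v\in\partial_s^-f(x^*)$. ∎

## 5. Sharpness of the hypotheses

Our first example shows that extremality cannot be omitted in Theorem 3.1(a), and that the exponent in Theorem 3.1(b) cannot be lowered.

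**PROPOSITION 5.1.** *There is a continuous quasiconvex function $f:\mathbb R^n\to\mathbb R$ with bounded sublevel sets, belonging to $W^{1,p}_{\rm loc}$ for all $1\le p<n$, such that $\partial^-f$ is empty on a set of regular points of positive measure.*

PROOF. Let $\kappa$ be an increasing homeomorphism of $[0,\infty)$ with $\kappa'=0$ almost everywhere. The cones
$$K_r=\{(\xi,\eta):\|\xi\|\le r(\eta+\kappa(r))\},\qquad r>0,$$
cover $\mathbb R^n$, and $K_s\subset\operatorname{int}K_r$ for $s<r$. So $g(x)=\inf\{r>0:x\in K_r\}$ is continuous and quasiconvex. The same is true of $f(\xi,\eta)=\max\{g(\xi,\eta),\eta\}$, which has bounded sublevel sets.

For $\xi\ne0$, the value $g(\xi,\eta)$ is the unique root $r$ of
$$\|\xi\|/r-\kappa(r)=\eta.\tag{17}$$
Since $\kappa$ increases, $g$ is locally Lipschitz off the axis $\xi=0$, and $|\partial g/\partial\eta|\le g^2/\|\xi\|$. Where the gradient exists off the axis, it is normal to $K_r$. Hence
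$$\nabla g=|\partial g/\partial\eta|\,\nu,\qquad\nu=\big(\xi/(r\|\xi\|),\,-1\big).$$
For $1<p<n$ it follows that, on $\{g\le M\}$,
$$\|\nabla g\|^p\le(1+M^2)^{p/2}\,\|\xi\|^{1-p}g^{p-2}\,|\partial g/\partial\eta| .$$
Integrating in $\eta$ gives a constant times $\|\xi\|^{1-p}$, which is locally integrable on $\mathbb R^{n-1}$. Almost every coordinate line meets the axis at most once, so $g$ is locally absolutely continuous on almost every such line. Thus $g$ and $f$ belong to $W^{1,p}_{\rm loc}$.

Consider the points $y=(\xi,\eta)$ with $\xi\ne0$, $\eta<0$ and $\kappa'(r)=0$, where $r=g(y)$. For fixed $\xi$, the left side of (17) is negative for large $r$ and has derivative $-\|\xi\|/r^2$ wherever $\kappa'(r)=0$. So these points form a set of positive measure, and almost all of them are regular for $f$.

For $0<s<r$, the vertex $x_s=(0,-\kappa(s))$ satisfies $f(x_s)\le s$ and
$$[\nu,y-x_s]=\kappa(r)-\kappa(s)=o(r-s).$$
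Hence $\lambda_f(y)=\infty$ at these regular points. ∎

Next we show that stationary points must be excluded. Let $\Omega=[0,1]^n$, and let $X$ be the complete metric space of continuous quasiconvex functions on $\Omega$ with the uniform distance. We extend these functions by $+\infty$.

**PROPOSITION 5.2.** *All $f$ in a residual subset of $X$ are strictly quasiconvex and satisfy $\partial^-f(y)=\emptyset$ for almost every $y\in\Omega$.*

PROOF. Let $\Lambda_k(f)$ be the set of points of $\Omega$ at which $f$ has a lower subgradient of norm at most $k$. It is closed when $f\in X$.

Suppose that $f_j\in X$ converge pointwise on $\Omega$ to a finite function $f$. Passing to the limit in the subgradient inequality shows that a point lying in infinitely many $\Lambda_k(f_j)$ lies in $\Lambda_k(f)$. Thus
$$\limsup_j|\Lambda_k(f_j)|\le|\Lambda_k(f)|.\tag{18}$$
In particular $U_k=\{f\in X:|\Lambda_k(f)|<1/k\}$ is open. By compactness, so is
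$$V_k=\Big\{f\in X:f\big(\tfrac{x+x'}2\big)<\max\{f(x),f(x')\}\text{ for all }x,x'\in\Omega\text{ with }\|x-x'\|\ge\tfrac1k\Big\}.$$
Every function in $\bigcap_k(U_k\cap V_k)$ has the stated properties, so it remains to prove density.

Fix $f\in X$ and $\varepsilon>0$. We may assume $\min f=0$. Put $A_j=\{f\le j\varepsilon\}$, and choose $J\ge1$ with $A_J=\Omega$.

*Density of $V_k$.* Choose strictly convex bodies $K_j$, $0\le j\le J$, such that
$$A_j\subset\operatorname{int}K_j,\qquad K_j\cap\Omega\subseteq A_{j+1},\qquad K_{j-1}\subset\operatorname{int}K_j,$$
where $K_{-1}$ is a point of $A_0$. Such bodies are obtained by approximating small neighborhoods of the $A_j$ with increasing radii.

For $0\le\tau\le1$ put $K_{j+\tau}=(1-\tau)K_j+\tau K_{j+1}$. These sets are strictly convex and vary continuously, and each lies in the interior of the later ones. So $x\mapsto\varepsilon\min\{s:x\in K_s\}$ is continuous and strictly quasiconvex on $\Omega$. It is within $2\varepsilon$ of $f$.

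*Density of $U_k$.* Choose a cube $\Pi_0\subseteq A_1$ with $0<|\Pi_0|<1/k$, and polytopes $\Pi_j$ with $A_j\subseteq\Pi_j\subseteq A_{j+1}$ for $1\le j\le J$. By imposing one facet inequality at a time, refine this chain to
$$\Pi_0=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_I=\Omega,\qquad P_{i-1}=P_i\cap\{h_i\le0\},$$
with $h_i$ affine. Choose $0=\rho_0<\rho_1<\dots<\rho_I$ so that $(j-1)\varepsilon<\rho_i<j\varepsilon$ when $P_i\setminus P_{i-1}\subseteq\Pi_j\setminus\Pi_{j-1}$. Let $\delta>0$ be smaller than $\varepsilon$ and than all the differences $\rho_i-\rho_{i-1}$.

Since $n\ge2$, the hyperplane $\{h_i=0\}$ contains a boundary point $q_i$ of $P_i$. Let $l_i$ be an affine function which vanishes at $q_i$ and is positive on $\operatorname{int}P_i$. Define
$$g=0\ \text{ on }P_0,\qquad g=\rho_i+\delta\,\frac{h_i}{h_i+l_i}\ \text{ on }P_i\setminus P_{i-1}.$$
The nonempty sublevel sets of $g$ are the polytopes $P_i\cap\{(1-s)h_i\le s\,l_i\}$, $0\le s\le1$. So $g$ is lower semicontinuous and quasiconvex. Also $|g-f|\le2\varepsilon$ on $\Omega$.

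Let $y\in\operatorname{int}P_i$ with $h_i(y)>0$, and put $s=h_i(y)/(h_i(y)+l_i(y))$. The affine function $(1-s)h_i-s\,l_i$ vanishes at $y$ and $q_i$, and is negative on $\operatorname{int}P_{i-1}$. Its gradient is a positive multiple of $\nabla g(y)$. Thus $y$ is regular for $g$ and $q_i\in F(y)$, while $g(q_i)<g(y)$. Proposition 2.2 gives $\partial^-g(y)=\emptyset$. Hence $|\Lambda_k(g)|\le|P_0|<1/k$.

Finally, the functions
$$g_j(x)=\min_{x'\in\Omega}\max\{g(x'),\,j\|x-x'\|\}$$
are Lipschitz and quasiconvex, and they increase to $g$ pointwise on $\Omega$. The minimizing $x'$ lies within $(\sup_\Omega g)/j$ of $x$. So for large $j$ the uniform continuity of $f$ gives $|g_j-f|\le3\varepsilon$ on $\Omega$, and (18) gives $g_j\in U_k$. ∎

For the functions of Proposition 5.2, every point of $\Omega$ is extreme in its sublevel set, yet the left side of (1) is empty almost everywhere. By Corollary 3.1, their gradients vanish almost everywhere.

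When $C=\{0\}$, condition (13) says that $\partial^-f(a)\ne\emptyset$. Propositions 5.1 and 5.2 therefore show that neither Assumption 4.1 nor nonstationarity can be deleted from Theorem 4.1(a). The function $(\|x\|-1)^{1/3}$ shows that the exceptional null sets in Theorems 3.1 and 4.1 are needed as well.
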